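# StreakPredict: Cheap Predictions Suffice to Compete with SRPT

Claude

*Autonomous unpublished manuscript*

## Abstract

The SkipPredict policy of Shahout and Mitzenmacher buys a cheap short/long prediction for every job, and an expensive size prediction for the jobs that look long. We show that, up to a constant factor, size predictions are not needed. Suppose a classifier answers the question "is this job longer than $T$?" correctly with probability $1/2+\gamma$, independently on each call. Our policy, *StreakPredict*, makes $O(1/\gamma^2)$ calls per job on average. Its expected total response time is within a constant factor of Shortest Remaining Processing Time (SRPT) for every sequence of arrival times and job sizes. If the classifier is unreliable for sizes within a factor $\mu$ of the threshold, the factor is $O(\mu^2)$.

We also show that a constant factor is impossible with $o(1/\gamma^2)$ calls per job, with calls made only on arrival, or with any fixed limit on the calls that a single job receives. Treating jobs unequally is therefore necessary.

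## 1 Introduction

SRPT minimizes total response time on a single server [1], but it needs every job's size. A scheduler with no size information loses a factor $\Theta(\log n)$ on $n$ jobs in the worst case [2, 3, 4]. Work on scheduling with predictions closes this gap, typically by assuming that every job comes with a free estimate that is correct up to a constant factor.

Shahout and Mitzenmacher [5] pointed out that predictions have a cost. They distinguished cheap one-bit predictions from expensive size predictions, and asked when predictions are worth buying and whether all jobs should be treated alike. They analyzed particular M/G/1 policies. We study the underlying question:

> *Can a constant amount of cheap, unreliable prediction per job replace exact knowledge of job sizes? If so, how must it be divided among the jobs?*

An example suggests that the answer is no. Take an M/M/1 queue with load $\rho$ and a classifier that errs with probability $1/4$. After any fixed number of calls on a job, its expected remaining size is still bounded by a constant. A policy with such a limit therefore gains at most a constant factor over First Come First Served (FCFS), as we show in Section 5. SRPT gains a factor of order $\log\frac1{1-\rho}$ [6].

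The answer is nevertheless yes, even for adversarial inputs, once the limit applies only on average. StreakPredict serves jobs in quanta of geometrically increasing length, and uses predictions only to decide where a quantum should end. At each scale, it spends in proportion to the current streak of jobs that completed at that scale. A long streak shows that longer jobs are rare, so a "long" answer needs more confirmation. The completions in the streak pay for that confirmation.

### 1.1 Contributions and Roadmap

- Section 3 defines the model and StreakPredict, and states the main result (Theorem 1): a constant competitive ratio at constant prediction cost per job. It implies a guarantee for every M/G/1 queue at every stable load.
- Section 4 proves this result.
- Section 5 shows that uniform effort, a smaller order of spending, and predicting only on arrival each rule out a constant ratio (Theorem 2).
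- Section 6 treats predictors that cannot be improved by repetition. In particular, one noiseless bit per job on average suffices.
- Section 7 lists limitations and open variants.

## 2 Related Work

One-bit predictions in queues were studied by Mitzenmacher [7], and two-class priority rules by Chen and Dong [8]. The survey [9] asks for policies that decide dynamically when to predict. The closest queueing result is by Liu, Lykouris, Shen and Wierman [10]. For a fixed size distribution with a lognormal or lighter tail, they match the heavy-traffic order of SRPT using one-bit predictions on a vanishing fraction of jobs. They allow bounded multiplicative error and, unlike us, predictions that take server time. Their policy is tuned to the distribution and the load. Our guarantee is uniform over all inputs, and allows wrong answers at any distance from the threshold.

With size estimates of bounded distortion $\mu$, constant ratios are known for the M/G/1 queue [11] and in the worst case [12, 13], where the optimal ratio is $\Theta(\mu)$ [14, 16]. Gupta, Kaplan, Lindermayr, Schlöter and Yingchareonthawornchai showed that the size [15], or an estimate of it [16], may instead arrive while the job runs. These constant ratios require the information to be valid for every job. Extracting it from a classifier takes a search over scales, with repetition to suppress errors, so the number of calls per job grows with the input. We know of no earlier constant ratio using a bounded average number of threshold queries, even noiseless ones. Benomar and Perchet [17] study a limited number of size predictions when all jobs are present at time zero.

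We borrow several ideas. Randomized quanta in multilevel feedback come from [3, 4]. Letting a lone partly served job run ahead of newer jobs adapts the special rule of [12] and the ZigZag algorithm of [13]. Spending more samples on surviving candidates is standard in noisy selection [18, 19], and inspecting more heavily after a defect goes back to Dodge [20]. Our lower bounds use the input family of [2].

## 3 Model

Jobs $1,\dots,n$ are numbered in order of arrival. Job $j$ has arrival time $r_j$ and size $x_j>0$, fixed in advance. The server has unit speed and preemption is free. A job's *age* is the service it has received. The scheduler observes arrivals and completions, but does not know the sizes, their range, or $n$.

Let $N(t)$ and $N^*(t)$ be the numbers of jobs present under the policy and under SRPT. Total response time is $\int N(t)\,dt$. A policy is *$R$-competitive* if its expected total response time is at most $R$ times that of SRPT on every input.

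### 3.1 Predictions

As in the external cost model of [5], predictions have a price but take no server time.

**Definition 1.** Let $\mu\ge1$ and $0<\gamma\le1/2$. A *$(\mu,\gamma)$-classifier* can be called on any job $j$ in the system with any threshold $T$. It answers "long" with probability $q_j(T)$ and "short" otherwise, independently across calls, where
$$q_j(T)\le \tfrac12-\gamma\ \text{ if } x_j\le T,\qquad q_j(T)\ge\tfrac12+\gamma\ \text{ if } x_j>\mu T .$$
The functions $q_j$ are otherwise arbitrary. They are fixed with the input and unknown to the scheduler.

We use the classifier through the following interface, in which only jobs that keep looking long receive further predictions.

**Definition 2.** A *cascade* on $(j,T)$ runs a sequence of stages with known costs until one answers "short". Let $Y_{j,T}\ge1$ be the total cost at that point, with $Y_{j,T}=\infty$ if no stage answers "short". It is a *$\mu$-cascade with parameter $\Gamma$* if these variables are independent and:

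- (C1) if $x_j\le T$, then $Y_{j,T}<\infty$ almost surely;
- (C2) if $x_j>\mu T$, then $\Pr[Y_{j,T}=\infty]\ge1/2$;
- (C3) $\Pr[s<Y_{j,T}<\infty]\le\varepsilon_s$ for all integers $s\ge0$, where $\varepsilon_0\ge\varepsilon_1\ge\cdots$ and $\sum_s\varepsilon_s\le\Gamma$.

Running a cascade *with budget $s$* means also stopping before the cost would exceed $s$. This decides whether $Y_{j,T}>s$ at cost at most $\min(Y_{j,T},s)$.

**Lemma 1.** A $(\mu,\gamma)$-classifier gives a $\mu$-cascade with $\Gamma=2$, where one unit of cost is $\lceil256/\gamma^2\rceil$ calls.

*Proof.* Stage $d\ge1$ spends $8^{d-1}$ units, which is at least $32\cdot8^d/\gamma^2$ calls. It answers "long" if at least a fraction $\frac12+\gamma2^{-d}$ of its calls do. We apply Hoeffding's inequality.

If $x_j\le T$, the probability that stage $d$ answers "long" tends to $0$, which gives (C1). If $x_j>\mu T$, stage $d$ answers "short" with probability at most $\exp(-16\cdot8^d)$, which gives (C2).

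Suppose the first "short" comes at stage $d+1\ge2$. Then one of stages $d$ and $d+1$ has a one-sided deviation of at least $\gamma2^{-d-2}$ from $q_j(T)$. Which stage it is depends only on the side of the midpoint of the two cutoffs on which $q_j(T)$ lies. So this event has probability at most $\exp(-2^{d+2})$, and on it $Y_{j,T}\le8^{d+1}$. Take $\varepsilon_0=1$, and $\varepsilon_s=\sum_{d\ge1:\,8^{d+1}>s}\exp(-2^{d+2})$ for $s\ge1$. These sum to less than $2$. ∎

### 3.2 Scheduling Algorithm: StreakPredict

Let $b=3\mu+2\ge5$. The policy has two parts. The first chooses the ages at which jobs stop, and the second chooses the job to serve.

**Stopping ages.** For each $\ell\in\mathbb Z$, the jobs with $x_j>b^\ell$ form *level $\ell$*. The level keeps a *streak* $s_\ell$, initially $0$. When job $j$ reaches age $b^\ell$ without completing:

1. Flip a fair coin. On heads, run the cascade on $(j,3b^\ell)$ with budget $s_\ell$.
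2. Call $j$ *early* if the coin was heads and $Y_{j,3b^\ell}>s_\ell$, and *late* otherwise. Draw $\xi$ uniformly from $[0,1]$. Set the stopping age $\theta_{j,\ell}=(1+\xi)b^\ell$ if $j$ is early, and $\theta_{j,\ell}=(3\mu+\xi)b^\ell$ if it is late.
3. If $j$ is late and completes by age $\theta_{j,\ell}$, increase $s_\ell$ by one. Otherwise reset $s_\ell$ to $0$.

Put $\theta_{j,\ell}=b^\ell$ when $x_j\le b^\ell$, and put $\theta_{j,\infty}=\infty$. For every integer $\ell$,
$$b^\ell\le\theta_{j,\ell}\le(b-1)b^\ell. \tag{1}$$

**Service.** Jobs are held in a stack of *groups*, and only the top group is served. Each group has a *cap* $K\in\mathbb Z\cup\{\infty\}$. A job $j$ leaves its group when it completes or reaches age $\theta_{j,K}$. In the second case it moves to the group below. An empty group is removed, and the group below resumes where it stopped. An arrival to an empty system opens a group with cap $\infty$.

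1. If the top group has one job, serve it. If a job $i$ arrives, it joins the group and *starts a round*. The older job is the round's *leader*. Let $y$ be the leader's age at this moment.
2. A round passes through phases $k=\dots,-1,0,1,\dots$ in increasing order. In phase $k$, first serve the leader, if it is still in the group, until age
$$\tau_k=y+(1+\varphi_{i,k})b^{k+1},$$
where $\varphi_{i,k}$ is a fresh uniform variable on $[0,1]$. Then serve the other jobs of the group in arrival order, each until age $\theta_{j,k}$.
3. A job arriving during phase $k$ opens a new top group with cap $k-1$.
4. The round ends as soon as its group is down to one job.

The low phases have geometrically small durations, so starting from $k=-\infty$ gives a well-defined schedule. This is the same kind of idealization as processor sharing. At a common instant, service events are handled before arrivals, and arrivals are handled one at a time. A job that arrives at the instant a round starts simply joins it.

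### 3.3 Main Result

**Theorem 1.** Given a $\mu$-cascade with parameter $\Gamma$, StreakPredict has expected prediction cost at most $(\Gamma+1)n$ on every input with $n$ jobs. At every time $t$ that is not an arrival time,
$$\mathbb E[N(t)]\le O(4^\Gamma\mu^2)\,N^*(t).$$
In particular, with a $(\mu,\gamma)$-classifier it is $O(\mu^2)$-competitive and makes $O(n/\gamma^2)$ calls in expectation. The hidden constants are absolute.

The policy never idles while jobs are present, so it has the same busy periods as SRPT. Restarting it in each busy period and applying the renewal-reward theorem gives a guarantee in the setting of [5].

**Corollary 1.** In any M/G/1 queue with load below $1$, StreakPredict has mean response time $O(\mu^2)$ times that of SRPT. At price $c_1$ per call, its prediction cost per job is $O(c_1/\gamma^2)$. It uses neither the size distribution nor the load.

## 4 Analysis of StreakPredict

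Suppose the policy holds a job that SRPT has finished. It must have spent that job's remaining work on jobs that SRPT still holds, which limits the total remaining work of such jobs. The streak rule turns this limit on work into a limit on the number of jobs.

Two points need care. There are unboundedly many levels, so we cannot lose even a constant per level. Also, the levels in use at time $t$ depend on the random choices being analyzed.

### 4.1 Basic Properties

The *seed* of job $j$ at level $\ell$ consists of its coin, $Y_{j,3b^\ell}$, and its uniform variable $\xi$. All seeds and all variables $\varphi_{i,k}$ are independent. An *execution* is the schedule produced by the service rule from any values $\varphi_{i,k}\in[0,1]$ and any stopping ages satisfying (1).

**Lemma 2.** The following hold in every execution.

(a) Suppose a round started by job $i$, in a group with cap $K$, is in phase $k$. Then $k\le K$. The leader has received at most $2b^{k+1}$ service in the round, and has age at least $b^k$ if it is still in the group. Every job $j\ge i$ has age at most $\theta_{j,k}$, and at least $\theta_{j,k-1}$ if it is in the group.

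(b) While a group with cap $K$ is on the stack, each job $j$ in a lower group has age at least $\theta_{j,K}$.

(c) When a job reaches age $b^\ell$, each earlier job $j$ has age at least $\min(x_j,\theta_{j,\ell})$.

(d) A group with cap $K$ opened by job $i_0$ stays on the stack for exactly the busy period of jobs $i_0,i_0+1,\dots$ with sizes $\min(x_j,\theta_{j,K})$. Only these jobs are served during that period.

*Proof.* Parts (a) and (d) follow directly from the rules. In particular, every job served in phase $K$ leaves the group, so $k\le K$. For (b), the group immediately below is in phase $K+1$. Apply (a) and induct down the stack.

For (c), the job's group has cap $K\ge\ell$ by (1), so (b) covers the lower groups. If the job is alone or is the leader, it is the earliest in its group. Otherwise the current phase is $\ell$, and the earlier jobs in the group have had their turn in it. ∎

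By (c), each level processes its jobs one at a time in arrival order, whatever the schedule. Hence **$\theta_{j,\ell}$ is a function of the level-$\ell$ seeds of jobs $1,\dots,j$ alone**. We regard it as defined even before $j$ reaches age $b^\ell$.

### 4.2 Prediction Cost

**Lemma 3.** At most $n$ cascades are run with a positive budget. Their expected total cost is at most $(\Gamma+1)n$.

*Proof.* Job $j$ can increase $s_\ell$ only if $b^\ell<x_j<b^{\ell+1}$. So there are at most $n$ increases over all levels. A budget is positive only if the preceding job of the level caused an increase, which proves the first claim.

Whether a cascade is run is independent of its own value $Y$, and $\mathbb E[Y;\,Y<\infty]\le\Gamma$ by (C3). The runs that end in "short" therefore cost at most $\Gamma n$ in expectation. Every other run costs at most the current streak and then resets it. These runs cost at most $n$ in total. ∎

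### 4.3 Comparing Executions

Fix a time $t$ that is not an arrival time, and delete all later arrivals. Let $U$ be the set of jobs that SRPT holds at $t$. If $U$ is empty then $N(t)=0$, so assume $|U|\ge1$. Let $a_j$ be the age of job $j$ at $t$ under the policy. A round is *in progress* at $t$ if it has started and not ended, even if its group is not on top.

**Lemma 4.** Suppose that in some execution job $i$ starts a round that is in progress, in phase $k$, at time $t$. Then in every execution, $a_j\le b^{k+3}$ for all $j\ge i$.

*Proof.* Put $z=b^{k+1}$. In the given execution, Lemma 2(a) shows that for all $u\in[r_i,t]$,
$$u-r_i\le2z+\sum_{j'\ge i:\ r_{j'}<u}\min(x_{j'},z). \tag{2}$$
This inequality involves only the input.

Suppose another execution serves some $j\ge i$ at an age above $b^{k+3}$, at a time $u\le t$. The cap of its group is at least $k+3$, so all jobs in lower groups have age at least $z$.

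If $j$ is alone, or the phase is at least $k+2$, then all jobs in its group also have age at least $z$. Otherwise $j$ is the leader in a phase at most $k+1$. In that case move $u$ back to the start of the round, when $j$ was alone and had age above $b^{k+3}-2b^{k+2}>3z$.

In both cases $j$ has age above $3z$ at time $u$, and every other job $j'$ that arrived before $u$ has age at least $\min(x_{j'},z)$. This contradicts (2). ∎

Let $\bar a_j$ be the supremum of $a_j$ over all executions. Define
$$\Lambda_k=\sum_{j\in U:\ \bar a_j\le b^{k+3}}\min(\bar a_j,b^{k+1}).$$
These numbers are deterministic and nondecreasing in $k$. For each job, at most two of the ratios $\bar a_j/b^{k+1}$ lie in $(1,b^2]$, and the ratios at most $1$ sum to at most $5/4$. Therefore
$$\sum_k\Lambda_k/b^k\le4b|U|. \tag{3}$$

Let $S_\ell$ be the set of level-$\ell$ jobs that reach age $b^\ell$ by time $t$ in some execution. By Lemma 2(c), it is a deterministic prefix of level $\ell$. If a round started by $i$ is in phase $k$ at $t$, Lemmas 2(a) and 4 give
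$$\sum_{j\in U,\ j\ge i}a_j\le\Lambda_k,\qquad \#\{j\in U\cap S_\ell:j\ge i\}\le\Lambda_k/b^\ell\quad\text{for }\ell\le k. \tag{4}$$

A round in phase $k'$ contains a job other than the leader with age at least $b^{k'-1}$. So by Lemma 4, the phases at time $t$ of rounds started by $i$ differ by at most $4$ across executions. Let $\kappa_i$ be the smallest such phase, when there is one. The same argument gives:
$$\text{in every execution, a round started by } i \text{ has phase at most }\kappa_i+4\text{ up to time }t. \tag{5}$$

### 4.4 A Single Level

Call a job *persistent* at level $\ell$ if its coin is heads and $Y_{j,3b^\ell}=\infty$. A persistent job is early whatever the streak. By (C1), it almost surely has $x_j>3b^\ell$.

**Definition 3.** For $w\ge0$, let $X_\ell(i,w)$ be the number of jobs $j\in S_\ell$ with $j\ge i$ such that

- $0<\min(x_j-\theta_{j,\ell},\,b^\ell)\le wb^\ell$, and
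- at most $w$ persistent jobs follow $j$ in $S_\ell$.

This variable depends only on the level-$\ell$ seeds.

**Lemma 5.** Conditional on any values of the level-$\ell$ seeds of the jobs before $i$,
$$\mathbb E[X_\ell(i,w)]\le Cw,\qquad\text{where } C=22\cdot4^\Gamma .$$

*Proof.* Let $Z$ be the set of jobs $j\ge i$ in $S_\ell$ that satisfy the second condition. It is a suffix of $S_\ell$ with at most $w+1$ persistent jobs.

Call a job *large* if $x_j>3\mu b^\ell$. Call it a *break* if it is large or persistent. By (C2), a large job is persistent with probability at least $1/4$. This is independent of its membership in $Z$, which depends only on later jobs. So in expectation $Z$ contains at most $4(w+1)$ large jobs, and at most $5(w+1)$ breaks.

Now condition on which jobs are persistent. This fixes $Z$ and its breaks, and the seeds remain independent. The breaks divide the rest of $Z$ into runs of consecutive jobs. A late job in a run has $x_j\le3\mu b^\ell\le\theta_{j,\ell}$, so it increases the streak and is not counted.

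A job in a run that faces a streak of at least $s$ is early with conditional probability at most $\min(\frac12,\varepsilon_s)$. Indeed, the event that it is not persistent contains the event of tails, which has probability $1/2$. The event of heads with $s<Y<\infty$ has probability at most $\varepsilon_s/2$.

Consequently, from any position in a run and whatever came before, all remaining jobs of the run are late with probability at least
$$\prod_{s\ge0}\bigl(1-\min(\tfrac12,\varepsilon_s)\bigr)\ge4^{-\Gamma}.$$
Applying this after each early job shows that a run has at most $4^\Gamma$ early jobs in expectation.

Removing the conditioning, the expected number of jobs in $Z$ that are breaks or early is at most $11\cdot4^\Gamma(w+1)$. Only these jobs can be counted. Whether $j$ is one of them is independent of its own variable $\xi$. If $w<1$, the first condition confines $\xi$ to an interval of length $w$. Hence
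$$\mathbb E[X_\ell(i,w)]\le11\cdot4^\Gamma(w+1)\min(1,w)\le Cw.\qquad∎$$

### 4.5 Counting Waiting Jobs

At time $t$, each group has one *current* job, which it is serving or would resume. Its other jobs are *waiting*. Every group below the top is in a round, so it has a waiting job. Thus
$$N(t)\le1+2\cdot\#\{\text{waiting jobs}\}. \tag{6}$$

We will use the following observation twice:

> $(*)$ For any job $g$, at most one group on the stack at $t$ was opened by a job $\le g$ and has had a round started by a job $>g$.

This holds because, of two such groups, the lower has been suspended ever since the upper was opened.

Consider a group with a round in progress at $t$. Write $K$ for its cap, $i_0$ for the job that opened it, $i$ for the job that started the round, $h$ for the leader, and $k$ for the phase. Different groups have different phases. Call the group *marked* if $U$ contains a job in $[i_0,i)$. These intervals are disjoint, so at most $|U|$ groups are marked.

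Let $x'_j=\min(x_j,\theta_{j,K})$. Let $v=x'_h-y$ be the work the leader had left in this group when the round started. Define
$$\sigma_m=t-r_m-\sum_{j\ge m,\ j\notin U}x'_j,\qquad D=v-\sigma_i,\qquad L=\max\{0,\min(D,2b^{k+1})\}.$$
SRPT finishes all jobs $j\ge m$ outside $U$ during $[r_m,t]$, so $\sigma_m\ge0$. By Lemma 2(d), $v=\sum_{i_0\le j<i}x'_j-(r_i-r_{i_0})$. It follows that
$$D=\sum_{j\in U,\ i_0\le j<i}x'_j-\sigma_{i_0}. \tag{7}$$
In particular, $L=0$ for an unmarked group. Informally, $L$ bounds the backlog caused by serving the leader.

Call a waiting job *ordinary* if it is neither a leader nor in $U$.

**Lemma 6.** An ordinary job $j$ of this group has age $\theta_{j,\ell}$ for some $\ell\in\{k-1,k\}$ with $\ell<K$. Almost surely, it is counted by $X_\ell(i',w)$ whenever $i'\le j$ and $wb^\ell\ge2\Lambda_k+L$.

*Proof.* The first claim follows from the service rule. Let $H\le\min(v,2b^{k+1})$ be the leader's service in the round. We have $t-r_i=H+\sum_{m\ge i}a_m$. By (4),
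$$\sum_{m\ge i,\ m\notin U}(x'_m-a_m)=H-\sigma_i+\sum_{m\ge i,\ m\in U}a_m\le L+\Lambda_k. \tag{8}$$
Every term on the left is nonnegative. Since $\theta_{j,K}\ge\theta_{j,\ell}+b^\ell$, the term for $j$ is at least $\min(x_j-\theta_{j,\ell},b^\ell)>0$. This gives the first condition of Definition 3.

Every job $m>j$ has $a_m\le\theta_{m,\ell}$. For $\ell=k$ this is Lemma 2(a). For $\ell=k-1$, job $j$ has not yet been served in phase $k$, so neither has any later job, and the higher groups have caps at most $k-1$.

A persistent job $m>j$ therefore has $a_m\le2b^\ell$ and $x'_m\ge3b^\ell$. By (8), at most $(L+\Lambda_k)/b^\ell$ such jobs lie outside $U$. By (4), at most $\Lambda_k/b^\ell$ lie in $U\cap S_\ell$. This gives the second condition. ∎

**Lemma 7.** The expected number of waiting leaders in unmarked groups is at most $4b|U|$.

*Proof.* By (3), it suffices to show that such a leader exists in phase $k$ with probability at most $\Lambda_k/b^k$. We may assume $\Lambda_k<b^k$.

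Suppose $h$ is such a leader. Then $h\notin U$ and $a_h=\tau_k$. We have $\sum_{j\ge i_0}a_j=t-r_{i_0}\ge\sum_{j\ge i_0,\,j\notin U}x_j$. Since the group is unmarked, (4) gives
$$\sum_{j\ge i_0,\ j\notin U}(x_j-a_j)\le\Lambda_k .$$
Thus $\tau_k\in[x_h-\Lambda_k,x_h)$, which implies $x_h>b^{k+1}$ and $x_h-y\le3b^{k+1}$. Moreover, each job $j\ge i$ outside $U$ has $x_j\le(b-1)b^k+\Lambda_k<b^{k+1}$. Let $g$ be the last job outside $U$ of size above $b^{k+1}$. This job is deterministic, and we have shown that $h\le g<i$.

Now consider all rounds up to time $t$. Call a round, started by $i$ with leader $h$, a *candidate* if

- its group is still on the stack at $t$,
- $h\le g<i$ and $x_h-y\le3b^{k+1}$, and
- it begins phase $k$ by time $t$.

By Lemma 2(d), whether $i$ starts a candidate is determined without $\varphi_{i,k}$, as are $h$ and $y$. So a candidate has $\tau_k\in[x_h-\Lambda_k,x_h)$ with conditional probability at most $\Lambda_k/b^{k+1}$.

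By $(*)$, all candidates belong to one group. They have the same leader, since no job $\le g$ joins that group after the first candidate starts. Each candidate except possibly the last gives this leader at least $b^{k+1}$ service. Hence there are at most three candidates, and the probability in question is at most $3\Lambda_k/b^{k+1}\le\Lambda_k/b^k$. ∎

Call a group *backlogged* if $L>\Lambda_k$. Such a group is marked, and Lemma 6 applies to it with $w=3L/b^\ell$. Say that its leader is *light* if $v\le2b^{\kappa_i+5}$, and *heavy* otherwise. In each case we identify the relevant levels without revealing the seeds to which Lemma 5 is applied. In the next two proofs we condition on all variables $\varphi$.

**Lemma 8.** The expected number of ordinary jobs in backlogged groups with light leaders is $O(Cb^2)|U|$.

*Proof.* For $g\in U$, let $A(g,i',K)$ be the following event: a group with cap $K$, opened by a job $i_0\le g$, is on the stack at $t$, and $i'$ is the first job after $g$ to start a round in it. For fixed $g$, these events are disjoint by $(*)$.

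On this event, put
$$D_g=\sum_{j\in U,\ i_0\le j\le g}x'_j-\sigma_{i_0},\qquad 
Q_g=\sum_{\ell<K:\ 0<D_g\le2b^{\ell+6}}X_\ell\Bigl(i',\frac{3\min(D_g,2b^{\ell+2})}{b^\ell}\Bigr).$$
Put $Q_g=0$ if none of these events occurs.

The schedule up to the arrival of $i'$ depends only on the seeds of earlier jobs. By Lemma 2(d), the event $A(g,i',K)$ and the value $D_g$ are therefore determined by those seeds together with the level-$K$ seeds. Condition on all of these. Lemma 5 applies at every level $\ell<K$.

At most four of the ratios $D_g/(2b^{\ell+2})$ lie in $(1,b^4]$, and the ratios at most $1$ sum to at most $5/4$. Hence $\mathbb E[Q_g]\le36Cb^2$.

Now take a backlogged group with a light leader, and let $g$ be the last job of $U$ in $[i_0,i)$. Then $A(g,i',K)$ holds for some $i'\le i$, and $D=D_g$ by (7). For $\ell\in\{k-1,k\}$,
$$0<D\le v\le2b^{\kappa_i+5}\le2b^{\ell+6},\qquad L\le\min(D,2b^{\ell+2}).$$
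By Lemma 6, the group has at most $Q_g$ ordinary jobs. Different groups give different jobs $g$, so summing over $U$ completes the proof. ∎

**Lemma 9.** The expected number of ordinary jobs in backlogged groups with heavy leaders is $O(Cb^2)|U|$.

*Proof.* Let $B(i,K)$ be the event that

1. job $i$ starts a round in a group with cap $K$, the set $U$ contains a job in $[i_0,i)$, and $v>2b^{\kappa_i+5}$; and
2. this round is in progress at $t$.

At most $|U|$ of these events occur. For $\ell<K$, let $f_\ell$ be the first job $j\ge i$ with $x_j>\theta_{j,\ell}$, or $\infty$ if there is none. We claim that $B(i,K)$ is determined by the seeds of jobs before $i$, the level-$K$ seeds, and the indices $f_\ell$.

This is clear for the first condition, so assume that it holds. By (5), the leader cannot leave the group during this round by time $t$. For $m\ge i$, put
$$k(m)=1+\max\{\ell<K:f_\ell\le m\},\qquad u_m=r_i+\sum_{j=i}^m x'_j+(\tau_{k(m)}-y).$$
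For the last job $m$, interpret $r_{m+1}$ as $t$.

While the round lasts and only jobs up to $m$ have arrived, its phase is at most $k(m)$, and some job among $i,\dots,m$ has not received its full $x'_j$. So if the round is in progress at $t$, then $r_{m+1}<u_m$ for all $m\ge i$.

Conversely, suppose the round ends by time $t$, and let $m$ be the last job to arrive before it ends. Each of the jobs $i,\dots,m$ has received exactly $x'_j$. The final phase is $k(m)$, because a job with $x_j>\theta_{j,\ell}$ and $\ell<K$ cannot receive $x'_j$ before phase $\ell+1$. The leader has age $\tau_{k(m)}$. So the round ends at time $u_m\le r_{m+1}$. This proves the claim.

Condition on the information in the claim. The event $\{f_\ell=f\}$ depends only on the level-$\ell$ seeds of jobs up to $f$. Lemma 5 therefore still applies to $X_\ell(f_\ell+1,w)$.

On $B(i,K)$ the phase at $t$ lies in $[\kappa_i,\kappa_i+4]$. An ordinary job of age $\theta_{j,\ell}$ has $j\ge f_\ell$, and $3L/b^\ell\le6b^2$. So if the group is backlogged, Lemma 6 bounds its number of ordinary jobs by
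$$\sum_{\kappa_i-1\le\ell\le\kappa_i+4,\ \ell<K}\bigl(1+X_\ell(f_\ell+1,6b^2)\bigr).$$
This has conditional expectation at most $6(1+6Cb^2)$. Multiply by $\Pr[B(i,K)]$ and sum over $i$ and $K$. ∎

*Proof of Theorem 1.* Lemma 3 gives the cost bound. The waiting jobs fall into four classes.

- Jobs in $U$ and leaders of marked groups number at most $2|U|$.
- Leaders of unmarked groups are covered by Lemma 7.
- Ordinary jobs in backlogged groups are covered by Lemmas 8 and 9.
- By Lemma 6, the remaining ordinary jobs number at most $\sum_\ell X_\ell(1,3\Lambda_{\ell+1}/b^\ell)$. By Lemma 5 and (3), this has expectation at most $12Cb^2|U|$.

With (6), we get $\mathbb E[N(t)]=O(Cb^2)|U|=O(4^\Gamma\mu^2)N^*(t)$. Integrating over $t$ and applying Lemma 1 gives the statement for classifiers. ∎

## 5 Baselines

StreakPredict predicts some jobs much more than others, spends order $1/\gamma^2$ calls per job, and waits before predicting. We compare it with the policies that give up one of these features.

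The *symmetric classifier* reports whether $x_j>T$, and is correct with probability exactly $1/2+\gamma$. It has $\mu=1$, so StreakPredict's ratio is an absolute constant. Let $R(n)$ be a policy's competitive ratio on inputs with at most $n$ jobs. A policy has *average budget* $\beta$ if, on every input, its expected number of calls is at most $\beta$ times the number of jobs.

**Theorem 2.** For the symmetric classifier with $\gamma\le1/4$, every randomized policy satisfies the following.

(a) If it makes at most $c$ calls on each job, then $R(n)=\Omega\bigl(\log n/(1+\gamma c)\bigr)$.

(b) If it has average budget $\beta$, then $R(n)=\Omega\bigl(\min\{\log n,\ \log\frac1{\beta\gamma^2}\}\bigr)$.

(c) If it has a finite average budget and predicts each job only at its arrival, then $R(n)=\Omega(\log n)$.

The proof is in Appendix A. By part (b), the price of a constant ratio is $\Theta(1/\gamma^2)$ calls per job. For fixed $c$, parts (a) and (c) match the order of the ratio achievable with no predictions at all [4].

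The gap in (a) also appears in the M/M/1 queue with mean size $1$. The proof shows that each job present has conditional expected remaining size at most $1+5\gamma c$. The mean workload is at least $\rho/(1-\rho)$. By Little's law, the mean response time is at least
$$\frac{1}{(1+5\gamma c)(1-\rho)}.$$
By Corollary 1 and [6], StreakPredict achieves $O\bigl(1/((1-\rho)\log\frac1{1-\rho})\bigr)$ as $\rho\to1$.

## 6 What if repeated predictions are not independent?

A real classifier may give the same answer each time it is asked. Theorem 1 needs only a cascade, and this covers two further cases.

**A deterministic classifier.** Suppose the classifier is always correct when $x_j\le T$ or $x_j>\mu T$. A single call is then a $\mu$-cascade with $\Gamma=1$. By Lemma 3 and Theorem 1, StreakPredict is $O(\mu^2)$-competitive and never makes more than $n$ calls.

**Increasingly expensive predictors.** Suppose predictor $d\ge1$ costs $2^d$ and errs on the question $x_j>T$ with probability at most $3^{-d}$. Errors on the same pair $(j,T)$ may be arbitrarily dependent, while different pairs are independent.

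Run the predictors in order. Condition (C1) holds because the error probabilities tend to $0$, and (C2) holds because they sum to at most $1/2$. A first "short" at stage $d+1$ has probability at most $3^{-d}$ and total cost at most $2^{d+2}$. So (C3) holds with $\Gamma=10$. StreakPredict again has a constant ratio at constant cost per job.

## 7 Variants of StreakPredict

Several questions remain open.

- **Dependence on $\mu$.** Every randomized policy given estimates $\hat x_j\in[x_j/\mu,x_j]$ has ratio $\Omega(\mu)$ [16, Theorem 1.3]. Such estimates simulate a $(\mu,1/2)$-classifier, so the best ratio in our model lies between $\Omega(\mu)$ and $O(\mu^2)$.
- **Unknown quality.** StreakPredict needs an upper bound on $\mu$ and a lower bound on $\gamma$.
- **Server time.** Our results concern external costs. When predictions occupy the server, even one call per job can overload it.
- **Implementation.** We have not optimized the constants, which are large, or limited the number of preemptions.

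## 8 Conclusion

A classifier slightly better than a coin flip, called a constant number of times per job on average, brings a single server within a constant factor of SRPT on every input. No fixed limit on the calls per job can achieve this. SkipPredict's principle of reserving further predictions for jobs that look long can thus be extended to a worst-case guarantee, provided that the spending follows the completions the scheduler observes.

## Appendix A: Baseline Proofs

We may assume that $n$ is large. Let $m=\lfloor\sqrt{n/2}\rfloor$ and $m^{-1/4}\le\delta\le\delta_0$, where $\delta_0$ is a small absolute constant. A batch of $m$ jobs, with independent exponential sizes of mean $1$, arrives at time $0$. Starting at $t_0=(1-\delta)m$, a stream of $m^2$ unit jobs arrives, one per unit of time.

Let $z_j$ be the remaining size of batch job $j$ at $t_0$. Put $W=\sum_jz_j$ and $\Phi=\sum_j\min(z_j,1)$. Note that $\mathbb E[W]\ge\delta m$.

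**Lemma 10.** $R(n)=\Omega\bigl(\log(1/\delta)\cdot\mathbb E[\Phi]/(\delta m)\bigr)$.

*Proof.* Consider the sum of $\min(\text{remaining size},1)$ over all jobs present. It falls at rate at most $1$ and rises by $1$ at each stream arrival. So $N(t)\ge\Phi$ throughout $[t_0,t_0+m^2]$, and the policy's expected total response time is at least $m^2\,\mathbb E[\Phi]$.

Let $\lambda=\frac12\ln(1/\delta)$. By Chebyshev's inequality, except with probability $O(m^{-1/2})$, the batch has total size at most $(1+\delta)m$ and contains at least $\sqrt\delta\,m/2\ge\lceil2\delta m/\lambda\rceil$ jobs larger than $\lambda$.

An offline schedule postpones $\lceil2\delta m/\lambda\rceil$ of these jobs to the end, finishes the rest by $t_0$, and serves each unit job on arrival. On the exceptional event it postpones the whole batch. Its expected total response time is
$$O\bigl(m^2(\delta m/\lambda+\sqrt m)\bigr)=O(m^3\delta/\lambda).$$
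Dividing the two bounds proves the lemma. ∎

*Proof of Theorem 2(a).* Condition on the policy's random bits and its observations up to $t_0$. An unfinished job of age $a$ has posterior density proportional to $e^{-x}G(x)$ on $x>a$. Here $G$ is a product of at most $c$ factors, each equal to $\frac12\pm\gamma$. Hence
$$\frac{\sup G}{\inf G}\le\Bigl(\frac{1+2\gamma}{1-2\gamma}\Bigr)^c\le e^{5\gamma c}.$$
For any $u,w\ge0$, it follows that $\Pr[z_j>u+w\mid z_j>u]\le\min(1,e^{5\gamma c-w})$. Integrating over $w$ gives $\mathbb E[z_j-u\mid z_j>u]\le1+5\gamma c$.

Taking $u=1$ gives $\mathbb E[W]\le(2+5\gamma c)\,\mathbb E[\Phi]$. Now apply Lemma 10 with $\delta=m^{-1/4}$. The case $u=0$ is the bound used for the M/M/1 queue in Section 5. ∎

*Proof of Theorem 2(b).* Take $\delta=\max(m^{-1/4},16\beta\gamma^2)$. If $\delta>\delta_0$, the claim follows from $R(n)\ge1$.

Let $P$ be the joint law of the batch sizes, the policy's random bits, and the answers received before $t_0$. Let $P_0$ be the corresponding law when the answers are fair coin flips.

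Before $t_0$, the policy behaves as it would on the batch alone, so it makes at most $\beta m$ calls in expectation under $P$. Each call contributes at most $4\gamma^2$ to the relative entropy. By the chain rule, $\mathrm{KL}(P\|P_0)\le4\gamma^2\beta m\le\delta m/4$.

Under $P_0$, given the observations, the unfinished jobs have independent exponential remaining sizes. For such a size $z$,
$$\mathbb E\bigl[e^{z/2-\min(z,1)}\bigr]=\tfrac23(1-e^{-3/2})+2e^{-3/2}<1 .$$
So $\mathbb E_{P_0}[e^{W/2-\Phi}]\le1$. The Donsker–Varadhan inequality states that $\mathbb E_P[F]\le\mathrm{KL}(P\|P_0)+\ln\mathbb E_{P_0}[e^F]$. With $F=W/2-\Phi$, it gives $\mathbb E_P[\Phi]\ge\delta m/4$. Apply Lemma 10. ∎

*Proof of Theorem 2(c).* Let $\beta>0$ be an average budget for the policy. Put $\delta=m^{-1/4}$ and $B=\lceil\beta m^2\rceil$. Multiply all sizes and times by $M=m^{4J}$, where $J$ is uniform on $\{1,\dots,m2^B\}$. Measure $W$ and $\Phi$ in units of $M$. Lemma 10 holds for each $M$, and hence on average.

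All calls on the batch occur at time $0$. For fixed random bits of the policy, its first $B$ calls form a binary decision tree with fewer than $2^B$ thresholds. The intervals $(Mm^{-3},Mm)$ are disjoint for different values of $J$. So, except with probability $O(1/m)$:

- the policy makes at most $B$ calls on the batch;
- no threshold of the tree lies in the chosen interval; and
- every batch size lies in that interval.

On this event, the correct answer to every call is determined by its threshold and $M$. The policy then coincides up to time $Mt_0$ with one that is told $M$ and simulates these answers, including their noise.

That policy receives no predictions about the batch. By memorylessness, it has $\mathbb E[\Phi]=(1-1/e)\,\mathbb E[W]$. Since $0\le\Phi\le m$, the original policy has $\mathbb E[\Phi]\ge(1-1/e)\delta m-O(1)$. Apply Lemma 10. ∎
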